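\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{List Size and Near-Codewords of Random Binary Doubly-Generalized LDPC Codes: A Gilbert--Varshamov Converse for Stable Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary doubly-generalized LDPC (D-GLDPC) codes with arbitrary linear component codes of bounded length are considered. For all but a fraction $E^{-\Omega(E)}$ of the interleavers on $E$ edges, the largest number of codewords in a Hamming ball with any center is shown to have the same exponential order as the number of near-codewords in the ball of equal radius about the origin. Here a near-codeword may leave an arbitrarily small fixed fraction of the check nodes unsatisfied. It follows that, for these interleavers, no choice of components reaches the Gilbert--Varshamov bound stably, that is, with near-codewords excluded as well as codewords. Nor can a random code of the ensemble reach it with exponentially small failure probability. It also follows that the growth rate of the average weight distribution bounds the worst-case list size of a random code, so that lists are subexponential up to the full ensemble relative minimum distance. The converse does not cover an ordinary minimum distance attained with a failure probability that decays subexponentially.
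\end{abstract}

\section{Introduction}
Much work on generalizations of low-density parity-check (LDPC) codes \cite{gallager} rests on the hope that strong short codes, placed at the nodes of a sparse graph, will pass their distance properties on to the overall code. Tanner \cite{tanner} allowed any linear block code at a check node (CN). Doubly-generalized LDPC (D-GLDPC) codes \cite{wang} allow the same freedom at a variable node (VN). Hamming, BCH and Golay components are much better than random codes of their length. It is therefore natural to ask how far such constructions can go, and in particular whether they can exceed the Gilbert--Varshamov (GV) bound.

The usual measure of an ensemble is the growth rate $G(\alpha)$ of its average weight distribution. Flanagan, Paolini, Chiani and Fossorier \cite{fpcf} expressed this function for every irregular D-GLDPC ensemble through a system of four equations; earlier cases appear in \cite{gallager,dru,bz}. Its first positive zero $\alpha^*$ is a distance guarantee. It is not a converse, because an average may be dominated by rare codes, as is predicted for irregular ensembles in \cite{dmu}. For regular LDPC ensembles, Rathi \cite{rathi} obtained existence results by the second moment method, under conditions to be verified for each ensemble. The upper bounds of \cite{bhl,is} hold for every LDPC code, but stay well above the GV bound when the check weight is large. None of these results gives a GV converse for arbitrary components.

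A converse can be sought by comparing Hamming balls. Above the GV rate, some ball contains exponentially many codewords, and the difficulty is to move its center to the origin. The required comparison resembles Anderson's inequality \cite{anderson}. It fails for general linear codes, which may have many codewords in a ball of radius smaller than the minimum distance \cite{dms}. The MacWilliams identity does show that the weight enumerator of a code dominates that of each coset on $[0,1]$. However, this involves only the concave envelope of the spectrum, which does not detect the minimum distance. Average coset distributions of LDPC ensembles are studied in \cite{wadayama}, and list decoding of LDPC codes of large degree in \cite{mrrsw,silas}.

In this paper the comparison is proved for almost every binary D-GLDPC code with components of bounded length, at the price of an arbitrarily small fraction of unsatisfied CNs. The exceptional set is so small that the result also covers protograph, multi-edge type and spatially coupled protograph ensembles. Two consequences are drawn. The first is a converse, strictly below the GV bound, for distance guarantees that also exclude near-codewords, or that fail with exponentially small probability under a uniform interleaver. The guarantee given by $\alpha^*$ has both properties. The second is that the growth rate of \cite{fpcf} controls every coset of a typical code simultaneously. We do not prove that exact codewords below the GV distance exist with probability tending to one. For exact codewords, the probability we obtain is $e^{-o(E)}$, where $E$ is the number of edges.

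The proof does not compute the typical weight distribution. We optimize over all cosets, and show that the optimum can use a nonzero local syndrome only at a node whose variables remain correlated after that node is deleted. Such a correlation makes an edge of the node predictable from the rest of the graph, and few graphs have many predictable edges. The argument uses the pinning method of \cite{montanari,rt}, which was applied to fixed models on random factor graphs in \cite{cop}. Here the model is chosen after the graph has been seen.

\section{Preliminaries and Notation}
There are $n$ VNs. A VN has $k\ge1$ code bits, $q\ge1$ sockets and a binary $k\times q$ generator matrix. A CN has $s\ge1$ sockets and a binary linear code of length $s$. These data may vary from node to node, subject to
\[
k+q\le D,\qquad s\le D
\]
for a constant $D\ge2$. Each side has $E$ sockets, and the total number of code bits is $N$. Thus each side has at most $E$ nodes, and
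\begin{equation}\label{eq:sizes}
E/D\le n\le N,\qquad N+E\le DE .
\end{equation}

An \emph{interleaver} $\pi$ is a bijection from the VN sockets to the CN sockets. In the \emph{ensemble}, $\pi$ is uniform. A word $a\in\F^N$ is encoded at the VNs and passed through $\pi$ to the CNs. Its \emph{defect} is the number of CNs that do not receive a local codeword, and the code consists of the words of defect zero. Words of small defect are called near-codewords, following \cite{mp}.

The CNs impose $M$ parity checks on $a$, and the design rate is $R=1-M/N$. Let $\Delta$ bound the number of code bits in each of these checks, for all $\pi$. One may always take $\Delta=D^2$.

Write $|a|$ for Hamming weight. For a given interleaver we use three counts:
\begin{itemize}
\item $S(w)$ is the number of codewords of weight at most $w$;
\item $S_\epsilon(w)$ is the number of words of weight at most $w$ and defect at most $\epsilon E$;
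\item $L(w)$ is the largest number of codewords in a ball of radius $w$ with arbitrary center.
\end{itemize}
Equivalently, $L(w)$ is the largest number of words of weight at most $w$ in one coset.

All logarithms are natural, $h$ is the binary entropy function, and $\KL$ is relative entropy. We repeatedly use $\sum_{j\le xm}\binom mj\le e^{mh(x)}$ for $x\le1/2$. Counting the syndromes of words of defect at most $\epsilon E$ gives, for every interleaver and $\epsilon\le1/2$,
\begin{equation}\label{eq:easy}
S(w)\le L(w),\qquad S_\epsilon(w)\le e^{(h(\epsilon)+\epsilon D)E}L(w).
\end{equation}

For an ensemble sequence with fixed proportions of node types, let $G(\alpha)$ be the exponent, normalized by $n$, of the expected number of codewords of weight $\alpha n$. It is given by the entropy maximization in \cite[Sec.~IV]{fpcf}, with $G(0)=0$. Put $\alpha^*=\inf\{\alpha>0:G(\alpha)\ge0\}$ and
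\[
\bar G(\alpha)=\limsup_{n\to\infty}\frac1n\log\Ex\,S(\alpha n).
\]
The usual enumeration by types gives $\bar G(\alpha)\le\sup_{0\le\alpha'\le\alpha}G(\alpha')$. In particular, $\bar G(\alpha)=0$ for $\alpha<\alpha^*$.

\section{List Size and Weight Distribution of General D-GLDPC Codes}
Our main result reverses the second inequality in (\ref{eq:easy}).

\medskip
\begin{theorem}\label{thm:main}
For every $D$ and $\epsilon>0$ there are $c>0$ and $E_0$ with the following property. For any components as above with $E\ge E_0$, all but a fraction $E^{-cE}$ of the interleavers satisfy
\begin{equation}\label{eq:main}
S_\epsilon(w)\ge e^{-\epsilon E}L(w)\qquad\text{for all }0\le w\le N .
\end{equation}
\end{theorem}
\medskip

An ensemble with $T$ edge types, of sizes $E_1,\dots,E_T$, is uniform on a fraction $\prod_iE_i!/E!\ge T^{-E}$ of all interleavers. Hence Theorem~\ref{thm:main} holds within every such ensemble with $T=E^{o(1)}$. It also survives any expurgation that retains a fraction $E^{-o(E)}$ of the interleavers.

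For exact codewords, the worst-case list size marks the level at which the upper tail of the weight distribution becomes exponentially small.

\medskip
\begin{theorem}\label{thm:exact}
Let $\pi$ be uniform and put $\ell(w)=\Ex\log L(w)$. For every $D$ and $\epsilon>0$, all sufficiently large $E$, and all $0\le w\le N$,
\begin{align}
\Pr\{|\log L(w)-\ell(w)|\ge\epsilon E\}&\le2e^{-\epsilon^2E},\label{eq:conc}\\
\Pr\{\log S(w)\ge\ell(w)-\epsilon E\}&\ge e^{-\epsilon E}.\label{eq:tail}
\end{align}
\end{theorem}
\medskip

Call a Tanner graph \emph{$(\xi,\gamma,\epsilon)$-stable} if every word with weight in $[\xi N,\gamma N]$ has defect greater than $\epsilon E$. For $0<\gamma<1/2$ put
\begin{gather*}
\gamma_\Delta=\tfrac12\bigl(1-(1-2\gamma)^\Delta\bigr),\\
\Psi(\gamma)=h(\gamma)-(1-R)h(\gamma_\Delta).
\end{gather*}

\begin{corollary}\label{cor:gv}
Fix $D$, $\Delta$ and $0<R<1$. Suppose that $0<\xi<\gamma<1/2$ and $h(\xi)<\Psi(\gamma)$. Then, as $E\to\infty$:
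\begin{enumerate}
\item for each $\epsilon>0$, only a fraction $E^{-\Omega(E)}$ of the interleavers are $(\xi,\gamma,\epsilon)$-stable;
\item for uniform $\pi$, the code contains a codeword with weight in $[\xi N,\gamma N]$ with probability at least $e^{-o(E)}$.
\end{enumerate}
\end{corollary}
\medskip

Suppose that, for every small $\xi$, an ensemble excludes the weights in $[\xi N,\gamma N]$, either stably or with exponentially small failure probability. Corollary~\ref{cor:gv} then forces
\begin{equation}\label{eq:gv}
R\le1-\frac{h(\gamma)}{h(\gamma_\Delta)}<1-\frac{h(\gamma)}{\log2}.
\end{equation}
The last expression is the GV rate.

\medskip
\begin{corollary}\label{cor:list}
Consider an ensemble sequence with fixed proportions of node types. For every $\alpha$ and $\epsilon>0$, with probability $1-e^{-\Omega(n)}$, every Hamming ball of radius $\alpha n$ contains at most $e^{n(\bar G(\alpha)+\epsilon)}$ codewords. For $\alpha<\alpha^*$, this bound is $e^{\epsilon n}$.
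\end{corollary}
\medskip

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and the other statements in Section~\ref{sec:cons}.

\section{Proof of the Main Result}\label{sec:proof}
Let $\mathcal V$ be the set of code bits and edges, which we call \emph{variables}. For $z\in\F^{\mathcal V}$, let $a(z)$ be its restriction to the code bits. Let $z_u\in\F^{d_u}$ list the values of the $d_u\le D$ variables at node $u$, with edges first, in socket order, and code bits last. The valid values of $z_u$ form a linear code $K_u$.

Fix $0<\tau\le1/4$, to be chosen at the end, and set
\begin{gather*}
\beta=\frac{2D+3}{\tau},\qquad \varrho=\tanh(\tau/2),\\
\Gamma=2^{-D-1}\varrho^D,\qquad \kappa=\frac{\Gamma}{e^D+4}.
\end{gather*}
Note that $\kappa\le\tau$. We may take $w$ to be an integer. Two notions are needed.

\medskip
\begin{definition}
A \emph{tilt} assigns to each node $u$ a coset $C_u$ of $K_u$ and a function $\theta_u:\F^{d_u}\to\mathbb R$. Node $u$ is \emph{frustrated} if $C_u\ne K_u$. Let $\phi_C$ equal $1$ on $C$ and $e^{-\beta}$ elsewhere, and put
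\begin{equation}\label{eq:Z}
\psi_u=e^{\theta_u}\phi_{C_u},\qquad
Z=\sum_{z:\,|a(z)|\le w}e^{-\tau|z|}\prod_u\psi_u(z_u).
\end{equation}
For given $\pi$ and $w$, a tilt is \emph{optimal} if it maximizes
\[
F=\log Z-\frac1{2\kappa}\sum_u\|\theta_u\|_2^2 .
\]
\end{definition}
\medskip
\begin{definition}
Given a tilt, let $\mu$ be the probability distribution proportional to the summand in (\ref{eq:Z}), and let $\mu_u$ be the distribution of $z_u$. The \emph{cavity distribution} $\nu_u$ is the probability distribution proportional to $\mu_u/\psi_u$. It is the distribution of $z_u$ when the factor $\psi_u$ is deleted.
\end{definition}
\medskip

An optimal tilt exists, since $\log Z$ grows at most linearly in $\theta$. The proof has three parts.

\subsection{Properties of an optimal tilt}
The quadratic term in $F$ makes the local marginals insensitive to small changes of measure.

\medskip
\begin{lemma}\label{lem:transport}
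An optimal tilt has $\theta_u=\kappa\mu_u$, so that $0\le\theta_u\le\kappa$. Moreover, every distribution $\mu'$ supported on $\{|a(z)|\le w\}$ satisfies
\begin{equation}\label{eq:transport}
\sum_u\|\mu'_u-\mu_u\|_2^2\le\frac2\kappa\KL(\mu'\|\mu).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first assertion is the equation $\partial F/\partial\theta_u=0$. For any functions $t_u$, the Gibbs variational inequality and optimality give
\begin{align*}
\sum_u\langle t_u,\mu'_u\rangle-\KL(\mu'\|\mu)
&\le\log\Ex_\mu e^{\sum_ut_u(z_u)}\\
&\le\sum_u\frac{\|\theta_u+t_u\|_2^2-\|\theta_u\|_2^2}{2\kappa}\\
&=\sum_u\Bigl(\langle t_u,\mu_u\rangle+\frac{\|t_u\|_2^2}{2\kappa}\Bigr).
\end{align*}
Take $t_u=\kappa(\mu'_u-\mu_u)$.
\end{IEEEproof}
\medskip

The next lemma is the only step in the proof of Theorem~\ref{thm:main} that depends on the algebraic structure of the components.

\medskip
\begin{lemma}\label{lem:local}
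If $u$ is frustrated in an optimal tilt, then $\nu_u$ has $\ell_1$ distance greater than $\kappa/(D+1)$ from every product distribution.
\end{lemma}
\begin{IEEEproof}
Suppose otherwise. The product $f=\bigotimes_if_i$ of the one-variable marginals of $\nu_u$ then satisfies $\|\nu_u-f\|_1\le\kappa$. We construct a tilt with larger $F$.

Put $\omega=e^{-\tau}$. Let $t\in\F^{\mathcal V}$ indicate those variables $i$ at $u$ for which $f_i(1)>\omega f_i(0)$. No code bit is indicated. Indeed, once $\psi_u$ is deleted, changing a code bit of $u$ from $1$ to $0$ preserves $|a(z)|\le w$ and multiplies the summand by $1/\omega$.

For each $v\ne u$, replace $C_v$ by $C_v+t_v$ and $\theta_v$ by $\theta_v(\cdot+t_v)$. Replace $C_u$ by $K_u$ and keep $\theta_u$. The quadratic term in $F$ is unchanged. Let $Z'$ be the new partition function, and let $Z_0$ be the sum (\ref{eq:Z}) for the original tilt with $\psi_u$ deleted. The substitution $z\mapsto z+t$ gives
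\begin{equation}\label{eq:two}
\frac Z{Z_0}=\langle\nu_u,e^{\theta_u}\phi_{C_u}\rangle,\qquad
\frac{Z'}{Z_0}=\langle\mathcal T\nu_u,e^{\theta_u}\phi_{K_u}\rangle,
\end{equation}
where
\[
(\mathcal T\nu)(x)=\nu(x+t_u)\,e^{\tau(|x+t_u|-|x|)} .
\]
The operator $\mathcal T$ has $\ell_1$ norm at most $e^D$, and $g=\mathcal Tf$ is a product $\bigotimes_ig_i$.

Write $\hat f_i(0)=f_i(0)+f_i(1)=1$ and $\hat f_i(1)=f_i(0)-f_i(1)$, and similarly for $g_i$. If $t_i=0$, then $g_i=f_i$. If $t_i=1$, write $f_i(1)=\omega(f_i(0)+r)$ with $r>0$. Then $g_i(0)=f_i(0)+r$ and $g_i(1)=\omega f_i(0)$, so
\begin{align*}
\hat g_i(0)&=1+(1-\omega)r,\\
\hat g_i(1)&=(1-\omega)f_i(0)+r,\\
\hat f_i(1)&=(1-\omega)f_i(0)-\omega r .
\end{align*}
In both cases $g_i(1)\le\omega g_i(0)$. Since $\varrho=(1-\omega)/(1+\omega)$, it follows that
\begin{equation}\label{eq:dom}
\hat g_i(0)\ge1,\qquad \hat g_i(1)\ge\max\{|\hat f_i(1)|,\varrho\}.
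\end{equation}
If $\hat f_i(1)<0$, then $t_i=1$ and $\omega r>(1-\omega)/2$, which gives
\begin{equation}\label{eq:strict}
\hat g_i(0)\ge1+\varrho^2 .
\end{equation}

Write $C_u=K_u+s$ with $s\notin K_u$. Expanding the indicator of $K_u$ in characters gives
\[
\phi_{K_u}(x)=\sum_{y\in K_u^\perp}c_y(-1)^{y\cdot x},\qquad c_y\ge2^{-D-1}.
\]
Consequently $\langle g,\phi_{K_u}\rangle-\langle f,\phi_{C_u}\rangle$ equals
\begin{equation}\label{eq:fourier}
\sum_{y\in K_u^\perp}c_y\Bigl[\prod_i\hat g_i(y_i)-(-1)^{y\cdot s}\prod_i\hat f_i(y_i)\Bigr].
\end{equation}
Every bracket is nonnegative by (\ref{eq:dom}). If all $\hat f_i(1)$ are nonnegative, choose $y\in K_u^\perp$ with $y\cdot s=1$; its bracket is at least $\varrho^D$. Otherwise the bracket for $y=0$ is at least $\varrho^2$, by (\ref{eq:strict}). In either case (\ref{eq:fourier}) is at least $\Gamma$.

We now return to (\ref{eq:two}). Since $0\le\theta_u\le\kappa$ and $e^\kappa-1\le2\kappa$,
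\[
\frac{Z'-Z}{Z_0}\ge\Gamma-e^D\kappa-\kappa-2\kappa>0 .
\]
This contradicts optimality.
\end{IEEEproof}

\subsection{Number of interleavers with many frustrated nodes}
Let $0<\delta<1$. Choose $p$ uniformly in $[0,\delta]$, and then include each variable in a set $P$ independently with probability $p$. For a distribution $\nu$ on $\F^{\mathcal V}$, a set $A\subseteq\mathcal V$ and a variable $i$, put
\[
I_\nu(A;i)=\Ex_P\,I(z_A;z_i\mid z_P),\qquad z\sim\nu .
\]
We use the following form of the pinning lemma \cite{montanari,rt}.

\medskip
\begin{lemma}\label{lem:pin}
If $|A|\le D$, then $\sum_{i\in\mathcal V}I_\nu(A;i)\le D/\delta$.
\end{lemma}
\begin{IEEEproof}
Let $\Ex_p$ denote expectation over $P$ at fixed $p$. Differentiation of a product measure gives
\begin{align*}
-\frac{d}{dp}\Ex_pH(z_A\mid z_P)
&=\sum_i\Ex_pI(z_A;z_i\mid z_{P\setminus\{i\}})\\
&\ge\sum_i\Ex_pI(z_A;z_i\mid z_P).
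\end{align*}
Integrate over $[0,\delta]$ and use $H(z_A)\le D$.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:few}
There is $c=c(D,\tau)>0$ such that the following holds for large $E$. For all but a fraction $E^{-cE}$ of the interleavers, and for every $w$, every optimal tilt has fewer than $\tau E$ frustrated nodes.
\end{lemma}
\begin{IEEEproof}
Define $\eta$ by $\sqrt{2D\eta}=\kappa/(2D+2)$. The constant $\delta\le\tau/8$ will be fixed in Step 3, and we put $m=\lfloor\delta E\rfloor$. The constants $B_1,B_2,B_3$ below depend only on $D$ and $\tau$.

\emph{Step 1: Descriptions.} A \emph{description} consists of
\begin{itemize}
\item an integer $0\le w\le N$;
\item a tilt $(C_u,\tilde\theta_u)$ in which all values of $\tilde\theta_u$ are multiples of $\delta$ in $[0,\kappa]$;
\item one side of the graph, whose set $\mathcal S$ of frustrated nodes has at least $\tau E/2$ members.
\end{itemize}
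A description makes no reference to $\pi$. For fixed $D,\tau,\delta$ there are $e^{O(E)}$ descriptions.

Write $\tilde\psi_u=e^{\tilde\theta_u}\phi_{C_u}$. Given $\pi$, a description and $U\subseteq\mathcal S$, let $\mu^U$ be the distribution defined by (\ref{eq:Z}) with the factors $\tilde\psi_u$, $u\notin U$. All variables are retained, as are the weight constraint and the factor $e^{-\tau|z|}$. Name each edge by its socket on the side opposite to $\mathcal S$. With this convention, $\mu^U$ depends on $\pi$ only through the partners of the sockets of those nodes on the side of $\mathcal S$ that lie outside $U$.

Let $u_1,\dots,u_{2m}$ be a sequence of distinct members of $\mathcal S$, and put $U_j=\{u_1,\dots,u_j\}$. Call an index $j\in\{m+1,\dots,2m\}$ \emph{predictable} if the edges $e_1,e_2,\dots$ of $u_j$ satisfy
\begin{equation}\label{eq:pred}
I_{\mu^{U_j}}(\{e_1,\dots,e_{l-1}\};e_l)\ge\eta\qquad\text{for some }l .
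\end{equation}

\emph{Step 2: Predictable indices are rare.} Fix a description and a sequence, and let $\pi$ be uniform. First reveal the partners of all sockets on the side of $\mathcal S$, except those of the nodes in $U_{2m}$. Then reveal the partners of the sockets of $u_{2m},u_{2m-1},\dots,u_{m+1}$, one socket at a time.

When $u_j$ is reached, $\mu^{U_j}$ is already known. Given $e_1,\dots,e_{l-1}$, Lemma~\ref{lem:pin} shows that at most $D/(\delta\eta)$ values of $e_l$ satisfy (\ref{eq:pred}). The actual value is uniform among at least $m$ sockets, since $u_1,\dots,u_m$ have not been treated. Thus $j$ is predictable with conditional probability at most $D^2/(\delta\eta m)$. For large $E$, the probability of at least $m/2$ predictable indices is therefore at most
\[
p_E=2^m\Bigl(\frac{D^2}{\delta\eta m}\Bigr)^{m/2}.
\]

Call $\pi$ \emph{exceptional} if, for some description, at least half of all sequences have $m/2$ or more predictable indices. By Markov's inequality and a union bound over descriptions, the fraction of exceptional interleavers is at most
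\[
e^{O(E)}\cdot2p_E\le E^{-\delta E/3}
\]
for large $E$.

\emph{Step 3: Frustration forces predictability.} Fix $\pi$ and $w$, and suppose that an optimal tilt has at least $\tau E$ frustrated nodes. It remains to show that $\pi$ is exceptional. Form a description by rounding $\theta$ down to multiples of $\delta$ and selecting a side with at least $\tau E/2$ frustrated nodes. The symbols $\mu$ and $\nu_u$ continue to refer to the optimal tilt.

Let $|U|\le2m$. The logarithm of the ratio of the unnormalized weights of $\mu^U$ and $\mu$ varies over an interval of length at most $(\beta+1)|U|+2\delta E$. Hence
\[
\KL(\mu^U\|\mu)\le(2\beta+4)\delta E .
\]
Choose $P$ as above and draw $z_P$ from $\mu^U$. Then
\begin{align*}
\Ex\,\KL\bigl(\mu^U(\cdot\mid z_P)\,\|\,\mu\bigr)
&=\KL(\mu^U\|\mu)+\Ex_PH(z_P)\\
&\le(2\beta+4+D)\delta E .
\end{align*}
Lemma~\ref{lem:transport} now gives
\begin{equation}\label{eq:close}
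\sum_u\Ex\bigl\|\mu^U_u(\cdot\mid z_P)-\mu_u\bigr\|_2^2\le B_1\delta E .
\end{equation}

Choose the sequence uniformly at random, fix $m<j\le2m$, and write $U=U_{j-1}$ and $u=u_j$. Given $U$, the node $u$ is uniform in a set of size at least $\tau E/4$. By (\ref{eq:close}), Markov's inequality and the Cauchy--Schwarz inequality, with probability at least $3/4$ over the sequence we have
\begin{equation}\label{eq:good}
\Ex\bigl\|\mu^U_u(\cdot\mid z_P)-\mu_u\bigr\|_1\le B_2\sqrt\delta .
\end{equation}
We claim that (\ref{eq:good}) makes $j$ predictable.

The distribution $\mu^{U_j}$ is proportional to $\mu^U/\tilde\psi_u$, and $e^{-\beta}\le\tilde\psi_u\le e$. The law of $z_P$ under $\mu^{U_j}$ therefore has density at most $e^{\beta+1}$ with respect to its law under $\mu^U$. Also, the conditional marginal
\[
\rho=\mu_u^{U_j}(\cdot\mid z_P)
\]
is obtained from $\mu^U_u(\cdot\mid z_P)$ by dividing by $\tilde\psi_u$ and normalizing. In the same way, $\nu_u$ is obtained from $\mu_u$ and $\psi_u$. This operation is Lipschitz in both arguments when the divisor lies in $[e^{-\beta},e]$, and $\|\psi_u-\tilde\psi_u\|_\infty\le e\delta$. With $z_P$ now drawn from $\mu^{U_j}$, we conclude that
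\begin{equation}\label{eq:cav}
\Ex\|\rho-\nu_u\|_1\le B_3\sqrt\delta .
\end{equation}
Fix $\delta$ so that $B_3\sqrt\delta\le\kappa/(2D+2)$.

Let $i_1,\dots,i_{d_u}$ be the variables at $u$, with edges first, and let $\rho^\otimes$ be the product of the one-variable marginals of $\rho$. The chain rule gives
\begin{equation}\label{eq:tc}
\Ex\,\KL(\rho\|\rho^\otimes)=\sum_lI_{\mu^{U_j}}(\{i_1,\dots,i_{l-1}\};i_l).
\end{equation}
Suppose that $j$ is not predictable. Then each term in which $i_l$ is an edge is less than $\eta$.

If $i_l$ is a code bit, then $\mathcal S$ consists of VNs, and $\mu^{U_j}$ is invariant under all permutations of the code bits of the nodes in $U_j$. The term is unchanged when $i_l$ is replaced by any code bit of $u_1,\dots,u_m$, and there are at least $m$ of these. By Lemma~\ref{lem:pin} the term is at most $D/(\delta m)$, which is less than $\eta$ for large $E$.

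Thus (\ref{eq:tc}) is at most $D\eta$. Pinsker's inequality and (\ref{eq:cav}) yield
\[
\Ex\|\nu_u-\rho^\otimes\|_1\le B_3\sqrt\delta+\sqrt{2D\eta}\le\frac\kappa{D+1}.
\]
Since $u$ is frustrated, this contradicts Lemma~\ref{lem:local}. The claim follows.

The expected number of indices in $\{m+1,\dots,2m\}$ that are not predictable is therefore at most $m/4$. At least half of all sequences have $m/2$ or more predictable indices, so $\pi$ is exceptional. The lemma holds with $c=\delta/3$.
\end{IEEEproof}

\subsection{Counting the near-codewords}
Let $\pi$ satisfy the conclusion of Lemma~\ref{lem:few}. Fix $w$, and let $b\in\F^N$ be the center of a ball that attains $L(w)$. Consider the tilt with $\theta=0$ in which each VN code is shifted by $b$ on its code bits and no CN code is shifted.

Each codeword $x$ in the ball gives a vector $z$ whose code bits are $x+b$ and whose edge values are those of $x$. These vectors are distinct, and they satisfy $|a(z)|\le w$ and $z_u\in C_u$ for all $u$. By (\ref{eq:sizes}), this tilt has $F\ge\log L(w)-\tau DE$.

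Now take an optimal tilt, and let $V(z)$ be the number of nodes with $z_u\notin C_u$. Since $F\le\log Z$ and $\theta_u\le\tau$,
\begin{equation}\label{eq:soft}
\sum_{z:\,|a(z)|\le w}e^{-\beta V(z)}\ge e^{-(D+2)\tau E}L(w).
\end{equation}
The terms with $V(z)>\tau E$ sum to at most $2^{DE}e^{-(2D+3)E}$. As $L(w)\ge1$, this is less than half of the right-hand side. Hence at least
\[
\tfrac12e^{-(D+2)\tau E}L(w)
\]
vectors $z$ satisfy $|a(z)|\le w$ and $V(z)\le\tau E$.

Fewer than $\tau E$ nodes are frustrated, so each of these vectors has $z_u\in K_u$ at all but at most $2\tau E$ nodes. The word $a(z)$ therefore has defect at most $2D\tau E$. Moreover, $z$ is determined by $a(z)$, the set of VNs with $z_u\notin K_u$, and the values on their edges. A given word thus arises from at most $e^{(h(2\tau)+2D\tau)E}$ vectors, and
\[
S_{2D\tau}(w)\ge\tfrac12e^{-(h(2\tau)+(3D+2)\tau)E}L(w).
\]
Choosing $\tau$ with $h(2\tau)+(3D+2)\tau<\epsilon$ proves Theorem~\ref{thm:main}.

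\section{Exact Codewords and Distance Bounds}\label{sec:cons}
\subsection{Proof of Theorem \ref{thm:exact}}
Suppose that two interleavers differ by an exchange of the partners of two VN sockets. Their codes share a subcode of index at most $2$ in each, on which those two sockets carry equal values. Passing to a subcode of index $2$ reduces $L(w)$ by a factor between $1$ and $2$. A transposition therefore changes $\log L(w)$ by at most $\log2$. Azuma's inequality, applied while $\pi$ is revealed one socket at a time, gives (\ref{eq:conc}), because $2(\log2)^2<1$.

For (\ref{eq:tail}) we repair near-codewords. Let $\sigma>0$ be small enough that $\sigma_1=D(D+2)\sigma\le1/2$. Choose $J$ uniformly among all sets of at most $\sigma_1E$ VN sockets. Obtain $\pi'$ from $\pi$ by permuting the partners of $J$ uniformly at random. If $\pi$ is uniform, so is $\pi'$.

\medskip
\begin{lemma}\label{lem:repair}
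Let $E$ be large, and let $a$ have defect at most $\sigma E$ under $\pi$. There is a word $a'$, obtained by setting at most $\sigma_1E$ bits of $a$ to zero, that is a codeword under $\pi'$ with probability at least $p_0=e^{-(h(\sigma_1)+\sigma_1)E}$.
\end{lemma}
\begin{IEEEproof}
Give each VN the local codeword determined by $a$. Give each satisfied CN the word it receives, and each other CN the zero word. The total numbers of ones on the sockets of the two sides differ by at most $D\sigma E$.

Put $Q=D!$. On each side, and for each $1\le j\le D$, group the nodes that have exactly $j$ ones on their sockets into bundles of $Q/j$ nodes. Set the leftover nodes to zero, together with their code bits. Both totals are now multiples of $Q$, and they differ by at most $D\sigma E+DQ$. Set whole bundles on the heavier side to zero until the totals agree, and let $a'$ be the resulting word.

Altogether, at most $(D+1)\sigma E+3DQ\le(D+2)\sigma E$ nodes have been set to zero. Thus at most $\sigma_1E$ code bits have changed, and at most $\sigma_1E$ edges have unequal values at their ends. With probability at least $e^{-h(\sigma_1)E}$, the set $J$ consists exactly of the VN sockets of these edges. Since the totals agree, the random rematching then joins equal values with probability at least $2^{-|J|}$. In that event $a'$ is a codeword.
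\end{IEEEproof}
\medskip

By Theorem~\ref{thm:main} and (\ref{eq:conc}), for large $E$ at least half of all interleavers satisfy $S_\sigma(w)\ge e^{\ell(w)-2\sigma E}$. Fix such a $\pi$. By (\ref{eq:sizes}), each word $a'$ arises from at most $e^{DEh(\sigma_1/D)}$ words $a$. The repaired words therefore form a set $\mathcal W$ of words of weight at most $w$, with
\[
\log|\mathcal W|\ge\ell(w)-2\sigma E-DEh(\sigma_1/D).
\]
The fraction of $\mathcal W$ that lies in the code of $\pi'$ has mean at least $p_0$. It is thus at least $p_0/2$ with probability at least $p_0/2$. Taking $\sigma$ sufficiently small proves (\ref{eq:tail}).

Lemma~\ref{lem:repair} also shows that the guarantee of \cite{fpcf} is stable. Let $0<\xi<\gamma<\alpha^*n/N$, and let $\sigma$ be small. The expected number of words with weight in $[\xi N,\gamma N]$ and defect at most $\sigma E$ is at most $p_0^{-1}e^{DEh(\sigma_1/D)}$ times the expected number of codewords with weight in $[\xi N/2,\gamma N]$. The latter is exponentially small, at a rate independent of $\sigma$. Hence the graph is $(\xi,\gamma,\sigma)$-stable with probability $1-e^{-\Omega(n)}$.

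\subsection{Proofs of the corollaries}
We use Gallager's bound on the entropy of the syndrome \cite{gallager}. Let $X\in\F^N$ have independent Bernoulli$(\gamma)$ entries, and let $Y$ be its syndrome. Each of the $M$ entries of $Y$ equals $1$ with probability at most $\gamma_\Delta$. Therefore
\begin{equation}\label{eq:lowent}
H(X\mid Y)=H(X)-H(Y)\ge N\Psi(\gamma).
\end{equation}

By Chebyshev's inequality, $|X|\le\gamma N+N^{2/3}$ except with probability $O(N^{-1/3})$. Also $L(w+1)\le(N+1)L(w)$, since $N+1$ balls of radius $w$ cover a ball of radius $w+1$. Conditioning on whether the bound on $|X|$ holds gives
\begin{equation}\label{eq:upent}
H(X\mid Y)\le\log L(\gamma N)+O(N^{2/3}\log N).
\end{equation}
Thus every interleaver satisfies
\begin{equation}\label{eq:biglist}
\log L(\gamma N)\ge N\Psi(\gamma)-o(N).
\end{equation}

For Corollary~\ref{cor:gv}, choose $\epsilon'>0$ with $D\epsilon'<\Psi(\gamma)-h(\xi)$. By (\ref{eq:sizes}) and (\ref{eq:biglist}), for large $E$ we have
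\[
\log L(\gamma N)-\epsilon'E>Nh(\xi)
\]
for every interleaver. There are at most $e^{Nh(\xi)}$ words of weight less than $\xi N$. Part 1 now follows from Theorem~\ref{thm:main}, applied with $\epsilon'\le\epsilon$. Part 2 follows from (\ref{eq:tail}), since $\epsilon'$ may be arbitrarily small.

For Corollary~\ref{cor:list}, note that (\ref{eq:tail}) implies $\Ex S(w)\ge e^{\ell(w)-2\epsilon E}$. Hence
\[
\ell(\alpha n)\le n\bar G(\alpha)+o(n),
\]
and (\ref{eq:conc}) completes the proof.

\section{Examples}
The second ensemble of \cite{fpcf} has design rate $1/2$. It uses Hamming $(7,4)$ and single parity-check CNs, together with repetition VNs and single parity-check VNs in three representations. The value computed there is $\alpha^*=2.625\times10^{-3}$. The Johnson radius associated with this distance is about $1.31\times10^{-3}n$. By Corollary~\ref{cor:list}, a random code of the ensemble has, with high probability, subexponential lists at every radius $\alpha n$ with fixed $\alpha<\alpha^*$. No calculation beyond that of the growth rate is required.

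For the regular $(3,6)$ LDPC ensemble, $N=n$ and $\alpha^*\approx0.0227$ \cite{gallager,rathi}. Lists are therefore subexponential up to this relative radius, whereas the Johnson radius is about $0.0115$.

On the converse side, the GV relative distance at rate $1/2$ is about $0.110$. Any stable or exponentially reliable distance guarantee of an ensemble built from fixed Hamming, BCH or Golay components is strictly smaller, whatever representations are used at the VNs. More generally, (\ref{eq:gv}) quantifies the cost of approaching the GV bound. Pinsker's inequality gives
\[
\log2-h(\gamma_\Delta)\ge\tfrac12(1-2\gamma)^{2\Delta}.
\]
At fixed $\gamma$, such a guarantee at a rate within $\epsilon$ of the GV rate therefore requires $\Delta=\Omega(\log(1/\epsilon))$, for every choice of components.

\section{Conclusion}
For almost every binary D-GLDPC code with components of bounded length, the worst-case list size and the cumulative near-codeword weight distribution have the same exponent. This turns the average growth rate into a list-decoding bound. It also places every stable or exponentially reliable distance guarantee of an ensemble strictly below the GV bound. Two questions are not settled here. One is whether the probability in (\ref{eq:tail}) can be raised to $1-o(1)$, which would extend the converse to the ordinary minimum distance of a typical code. The other is whether Theorem~\ref{thm:main} holds over larger alphabets, where the sign argument of Lemma~\ref{lem:local} is unavailable.

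\end{document}
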